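# Minimax Optimal Fourier Features for Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFFs) turn a shift-invariant kernel into an inner product of short vectors. He, He, Liu and Huang extended them to asymmetric kernels through complex measures, and showed that $O(d\epsilon^{-2}\log(R/\epsilon))$ frequencies give uniform error $\epsilon$. Here the total mass is one, and $R$ is the diameter of the domain times the root mean square frequency. In this paper, we determine the best guarantee possible under the same assumptions. For all $d,M,R\ge1$, the minimax error of $M$ Fourier features of bounded total mass is, up to absolute constants,
$$\frac{R^2}{\rho^2}\min\Big\{1,\sqrt{\frac dM\log\Big(1+\frac{\rho^2}{dM^{2/d}}\Big)}\Big\},\qquad \rho=R+d(M^{1/d}-1).$$
In particular, the error is $O(R^2/(\sqrt M\log M))$ uniformly in the dimension, which is below the Monte Carlo rate. The lower bound allows arbitrary real frequencies and loses no logarithm. It is attained by positive definite kernels, so asymmetry costs only a constant factor.

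## 1 Introduction

Kernel methods are expensive on large datasets because they work with all pairs of samples. The RFFs of Rahimi and Recht [1] avoid this cost by sampling the spectral measure of a positive definite (PD) kernel. Liu et al. [2] treated indefinite kernels through signed measures. He, He, Liu and Huang [3] treated asymmetric kernels through complex measures, with a method called AsK-RFFs. Their main theorem gives uniform error $\epsilon$ with probability $1-\delta$, on a domain of diameter $l$, once
$$M\ge\frac{4(d+2)\|\mu\|^2}{\epsilon^2}\Big(\log\frac{\beta_d}{\delta}+\frac{2d}{d+2}\log\frac{\alpha_\mu l}{\epsilon}\Big).\tag{1}$$
Here $\|\mu\|$ is the total mass, $\beta_d$ is bounded, $\alpha_\mu\asymp\|\mu\|\sigma_\mu$, and $\sigma_\mu^2$ is a second spectral moment.

Three lines of work bear on the sharpness of (1).

1) *Independent sampling.* Sutherland and Schneider [4] refined the constants of [1]. Sriperumbudur and Szabó [5] removed the factor $\log(1/\epsilon)$ for PD kernels, obtaining error $O(\sqrt{d\log(2\sigma_\mu l)/M})$ for $\sigma_\mu,l\ge1$. The contraction argument of [6] gives $O((1+\sigma_\mu l)/\sqrt M)$. Wang, Langrené and Chen [7] recently improved the sampling of signed measures. All these estimators have rate $M^{-1/2}$.

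2) *Selected frequencies.* Quadrature is faster under strong tail assumptions [8]. DeVore and Temlyakov [9] approximated trigonometric polynomials with $N$ frequencies in a box and unit $\ell_1$ norm to uniform error $O(\sqrt{\log(eN/M)/M})$. They also obtained the rate $M^{-1/2-s/d}$ for periodic functions with $s$ spectral moments. Siegel and Xu [10] proved that rate in $L_2$ without periodicity. The exponent in fixed dimension is therefore known, with constants depending on $d$. Moeller, Stasyuk and Ullrich [11] gave dimension-explicit upper bounds of Monte Carlo type.

3) *Lower bounds.* Arguments in $L_2$ miss the logarithmic factor of the uniform norm; see [12] for such a gap in a related class. Alon's rank bound [13] applies to kernels but loses a factor $\log(1/\epsilon)$ in the number of features.

In this paper, we find the minimax error jointly in the number of features, the dimension and the diameter. To our knowledge, this was not known even for PD kernels.

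The upper bound combines partial colouring [14, 15], iterated as in [16], with a separate treatment of low frequencies. That treatment uses moment matching as in [8], Maurey's sampling argument [17], and an energy increment in the manner of [18, 19]. The lower bound tests the error against Gaussian versions of Riesz products and then counts approximants. Counting was used by Larsen and Nelson [20] to remove Alon's logarithm for Euclidean embeddings. Here it must also cope with unbounded frequencies and coefficients.

Section 2 collects the tools, and Section 3 states the main theorem. Section 4 summarizes the construction, and Section 5 concludes. The proof is given in Appendices A–C.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B=B_d$ for the unit ball, $\|\cdot\|_\infty$ for the supremum over $B$, and $\gamma_n$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

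**Theorem 1 (Gaussian inequalities [21, 22, 23]).** *Let $Y,Y'$ be centred continuous Gaussian processes on a compact set.*

1. *(Sudakov–Fernique) If $\mathbb E(Y_x-Y_y)^2\le\mathbb E(Y'_x-Y'_y)^2$ for all $x,y$, then $\mathbb E\sup Y\le\mathbb E\sup Y'$.*
2. *(Borell–TIS) If $\mathbb EY_x^2\le\sigma^2$ for all $x$, then $\Pr(\sup Y>\mathbb E\sup Y+a\sigma)\le e^{-a^2/2}$ for $a>0$.*
3. *(Sudakov) A set $S\subset\mathbb R^n$ is covered by at most $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$, where $w=\int\sup_{x\in S}u^\top x\,\gamma_n(du)$.*
4. *(Isoperimetry) If $\gamma_n(S)\ge1/2$, the points at distance at least $t$ from $S$ have measure at most $e^{-t^2/2}$.*
5. *(Anderson; Royen) For closed symmetric convex sets $S,S'$, we have $\gamma_n(S+x)\le\gamma_n(S)$ and $\gamma_n(S\cap S')\ge\gamma_n(S)\gamma_n(S')$.*

**Theorem 2 (Partial colouring [14, 15]).** *If $S\subset\mathbb R^n$ is closed, symmetric and convex with $\gamma_n(S)\ge e^{-n/8}$, then $2S$ contains a vector in $\{0,\pm1\}^n$ with more than $n/10$ nonzero entries.*

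*Proof.* By symmetry, $\gamma_n(S+z)\ge e^{-n/8}\gamma_n(S)$ for $z\in\{\pm\frac12\}^n$. Some point therefore lies in at least $2^ne^{-n/4}>e^{0.44n}$ of these translates. A Hamming ball of radius $n/10$ has at most $e^{0.33n}$ points. Hence two of the corresponding $z$ differ in more than $n/10$ places, and their difference lies in $2S$. ∎

## 3 Methods

In this section, we describe the kernels and the features, and then state the optimal error.

**Definition 1 (Kernel classes).** The class $\mathcal K_d(R)$ consists of the functions
$$k(x)=\int\cos(\omega^\top x+\theta)\,P(d\omega,d\theta),$$
where $P$ is a positive measure of mass at most $1$ with $\int|\omega|^2dP\le R^2$. Taking $\theta=0$ gives the subclass $\mathcal K_d^+(R)$ of symmetric PD kernels.

If $k\in\mathcal K_d(\rho)$ and $R\le\rho$, then $(R/\rho)^2k\in\mathcal K_d(R)$. The same holds for $\mathcal K_d^+$.

**Definition 2 (Fourier features).** The set $\mathcal F_M$ consists of the sums $s(x)=\sum_{j\le M}a_j\cos(\omega_j^\top x+\theta_j)$ with $a_j\ge0$ and arbitrary $\omega_j,\theta_j$. The subset $\mathcal F_M(A)$ consists of those with mass $\sum_ja_j\le A$.

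Such a sum factors as $s(x-y)=\phi(x)^\top\psi(y)$, with
$$\phi(x)=\big(\sqrt{a_j}\cos(\omega_j^\top x+\theta_j),\sqrt{a_j}\sin(\omega_j^\top x+\theta_j)\big)_j,\quad \psi(y)=\big(\sqrt{a_j}\cos\omega_j^\top y,\sqrt{a_j}\sin\omega_j^\top y\big)_j.$$
Its mass is $|\phi(x)||\psi(y)|$. The AsK-RFFs estimator belongs to $\mathcal F_{3M}(\|\mu\|)$.

As in [3], let $\|\mu\|$ be the sum of the masses of the four Jordan parts of a complex measure $\mu$. Let $\sigma_\mu^2$ be the sum of their normalized second moments.

**Proposition 3 (Representation by phases).** *If $k(x)=\int e^{\mathsf i\omega^\top x}\mu(d\omega)$ is real, then $k(l\,\cdot)/\|\mu\|\in\mathcal K_d(\sigma_\mu l)$.*

*Proof.* Write $\mu=e^{\mathsf i\theta(\omega)}|\mu|$ and take real parts. The measure $|\mu|$ is dominated by the sum of the four parts. Its mass is thus at most $\|\mu\|$, and its second moment is at most $\|\mu\|\sigma_\mu^2$. ∎

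Differences of points in a domain of diameter $l$ lie in $lB$, and they fill $lB$ when the domain is a ball. It therefore suffices to work on $B$. Put
$$r=d(M^{1/d}-1),\qquad\lambda=\frac{\rho}{\sqrt d\,M^{1/d}},\qquad H=d\log(1+\lambda^2).\tag{2}$$

**Theorem 4 (Minimax uniform error).** *Let $d,M\ge1$ be integers and $R\ge1$. Set $\rho=R+r$ and*
$$\mathcal E=\frac{R^2}{\rho^2}\min\Big\{1,\sqrt{H/M}\Big\}.$$

*(a) For every $k\in\mathcal K_d(R)$ there is $s\in\mathcal F_M(C)$ with $\|k-s\|_\infty\le C\mathcal E$.*

*(b) For every $A\ge1$ there is $k\in\mathcal K_d^+(R)$ with $\|k-s\|_\infty\ge c\mathcal E/A$ for all $s\in\mathcal F_M(A)$.*

*(c) If $M\ge H^3$ or $r\ge R$, there is $k\in\mathcal K_d^+(R)$ with $\|k-s\|_\infty\ge c\mathcal E$ for all $s\in\mathcal F_M$.*

Parts (a), (c) and (b) are proved in Appendices A, B and C, respectively. The formula has three regimes.

| Range | Order of $\mathcal E$ |
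|---|---|
| $r\le R$ | $\min\Big\{1,\sqrt{\frac dM\log\big(1+\frac{R^2}{dM^{2/d}}\big)}\Big\}$ |
| $r\ge R,\ M\le2^d$ | $\frac{R^2}{\log^2M}\sqrt{\frac dM\log\big(1+\frac{\log^2M}d\big)}$ |
| $r\ge R,\ M\ge2^d$ | $R^2d^{-3/2}\sqrt{\log(1+d)}\;M^{-1/2-2/d}$ |

**Corollary 5 (Number of features).** *Let $R=\max\{1,\sigma_\mu l\}$ and $0<\epsilon<\|\mu\|$. Uniform error $\epsilon$ is achievable with $M$ frequencies whenever*
$$M\ge\frac{C\|\mu\|^2}{\epsilon^2}\min\Big\{d\log\Big(1+\frac{R^2}d\Big),\ \frac{R^4}{(R+\log(\|\mu\|/\epsilon))^2}\Big\}.$$

*Proof.* Normalize $\|\mu\|=1$. Concavity of the logarithm gives $M\mathcal E^2\le d\log(1+R^2/d)$. The inequalities $H\le\rho^2$ and $r\ge\log M$ give $M\mathcal E^2\le R^4/(R+\log M)^2$. If $M$ exceeds the second threshold, then $M\ge C\epsilon^{-2}(1+\log(1/\epsilon))^{-2}\ge1/\epsilon$, so $\log M\ge\log(1/\epsilon)$. ∎

**Remark 1.** For fixed $R$ and mass, the count is $O(\epsilon^{-2}/\log^2(1/\epsilon))$ in every dimension. This compares with $\epsilon^{-2}\log(1/\epsilon)$ in (1) and $\epsilon^{-2}$ in [5, 6]. No sharper analysis of AsK-RFFs can give this gain, because its error has order $M^{-1/2}$ at every point where its variance is positive.

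**Remark 2.** Adding a constant normalizes the kernel in (b) to $k(0)=1$. This costs one frequency and one unit of mass, which changes only the constants. Theorem 4 therefore also settles the classical setting of [1, 5].

## 4 Computational Aspects

Algorithm 1 summarizes the construction behind Theorem 4(a). The absolute constant $c_1$ is fixed in Lemma 7.

**Algorithm 1 (Features by splitting and thinning).**

1. Split the spectral measure at $|\omega|=c_1r$.
2. Draw a large sample from the high-frequency part. Use partial colourings to delete some terms and double others, until at most $M/4$ remain.
3. If $r\ge9d$, match the Taylor polynomial of the low-frequency part up to degree $\lfloor r/12\rfloor$.
4. If $r<9d$, sample the low-frequency part instead, and correct the peaks of the error by short one-dimensional cosine sums.
5. Add the two approximants and return $\phi,\psi$.

The Shift-, Sinh- and Cosh-Gaussian kernels of [3] with bandwidth $\sigma$ all have $|\mu|$ dominated by a multiple of $N(0,\sigma^{-2}I)$. After division by that multiple, the theorem applies with $R=\max\{1,l\sqrt d/\sigma\}$. Such smooth kernels may be easier than the worst case.

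The theorem concerns the number of features. We do not claim that the construction is unbiased or that it runs in polynomial time.

## 5 Conclusion

We determined the uniform error that Fourier features can guarantee for kernels with a given total mass and second spectral moment. The answer holds with absolute constants, and it is the same for PD, indefinite and asymmetric kernels. Two questions remain open: whether the features can be found efficiently, and whether unbounded mass helps when both $M<H^3$ and $r<R$.

## Appendix A Proof of Theorem 4(a)

In the appendices, $\rho$ may be any number with $\rho\ge\max\{1,r\}$, and $\lambda,H$ are given by (2). Put
$$D=\min\{d,\lfloor\rho^2\rfloor\},\qquad\eta=1+\log(\rho/\sqrt D).$$
We use the elementary bounds
$$\log M\le r\le\min\{M,M^{1/d}\log M\},\qquad\tfrac15\min\{d,\rho^2\}\le H\le\min\{\rho^2M^{-2/d},2D\eta\}.\tag{3}$$
For the lower bound on $H$, note that $M^{1/d}\le1+\rho/d$. This gives $\lambda\ge\rho/(2\sqrt d)$ if $\rho\le\sqrt d$, and $\lambda\ge1/2$ otherwise.

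**Lemma 6 (Thinning).** *If $M\ge\max\{4,H\}$, every $k\in\mathcal K_d(\rho)$ is within uniform distance $C\sqrt{H/M}$ of a sum with at most $M/4$ terms and mass at most $C$.*

*Proof.* By the law of large numbers in $C(B)$, $k$ is arbitrarily close to a finite sum $\sum_{i\le n}w_i\cos(\omega_i^\top x+\theta_i)$ with $w_i>0$ and $W:=\sum_ib_i\le3$, where $b_i=w_i(1+|\omega_i|^2/\rho^2)$.

Suppose the current sum has $n>M/4$ terms. The set $I=\{i:b_i\le2W/n\}$ has at least $n/2$ elements. Put $\sigma=2W/\sqrt n$ and
$$Y_u(x)=\sum_{i\in I}u_iw_i\cos(\omega_i^\top x+\theta_i).$$
We have $\sum_Iw_i^2\le\sum_Ib_i^2\le\sigma^2$ and $\sum_Iw_i^2|\omega_i|^2\le\rho^2\sigma^2$. For Gaussian $u$, compare $Y_u$ with $\sum_Iu_iw_i\omega_i^\top x$. Parts 1 and 2 of Theorem 1 show that, on any ball of radius $t$,
$$\Pr\big(\sup|Y_u|>(t\rho+a)\sigma\big)\le p:=2e^{-a^2/2}.$$

Take $t=\min\{1,\sqrt d/\rho\}$, so that $t\rho\le\sqrt{5H}$. Cover $B$ by $T$ balls of radius $t$. We may take $T=1$ if $\rho\le\sqrt d$, and $T\le(3\lambda)^dM\le e^{CH}M$ otherwise. Choose $a=C\sqrt H$ so that $p\le\min\{1/2,M/(128(T+1))\}$.

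Intersect the $T$ symmetric convex constraints $\sup|Y_u|\le(t\rho+a)\sigma$ with the slab $|\sum_Iu_ib_i|\le a\sigma$. By Royen's inequality, the intersection has measure at least
$$(1-p)^{T+1}\ge e^{-M/64}\ge e^{-|I|/8}.$$
Let $\varepsilon$ be the vector given by Theorem 2. After a change of sign, at least $n/40$ of its entries equal $-1$. Replace $w_i$ by $(1+\varepsilon_i)w_i$ for $i\in I$. This removes at least $n/40$ terms, and it changes both the function and $W$ by at most $CW\sqrt{H/n}$.

Repeat until $n\le M/4$. The values of $n$ decrease geometrically, so $\sum\sqrt{H/n}\le C\sqrt{H/M}\le C$. Hence $W$ stays bounded, and the total error is at most $C\sqrt{H/M}$. ∎

**Lemma 7 (Low frequencies).** *There are absolute constants $c_1\in(0,1/80]$ and $M_1\ge4$ with the following property. Suppose $M\ge M_1$, and $k$ is represented by a measure of mass at most $1$ on $\{|\omega|\le c_1r\}$. Then $k$ is within uniform distance $C/(r^2\sqrt M)$ of a sum with at most $3M/4$ terms and mass at most $C$.*

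*Proof.* First let $r\ge9d$, and put $q=\lfloor r/12\rfloor$. The polynomials of degree at most $q$ have dimension
$$\binom{d+q}d\le\big(e(1+q/d)\big)^d\le\big((1+r/d)/2\big)^d\le M/2.$$
By Carathéodory's theorem, some convex combination of at most $M/2+1$ cosines with $|\omega|\le c_1r$ has the same Taylor polynomial of degree $q$ as $k$. For small $c_1$, its error is at most
$$\frac{2(c_1r)^{q+1}}{(q+1)!}\le2(12ec_1)^{r/12}\le2e^{-2r}\le\frac{C}{r^2M}.$$

Now let $r<9d$. Then $r\le4\log M$, so all frequencies satisfy $|\omega|\le b:=\frac1{20}\log M$. Let $\mathcal H$ be the Hilbert space with reproducing kernel $e^{bx^\top y}$. Its norm is
$$\Big\|\sum_\alpha c_\alpha x^\alpha\Big\|_{\mathcal H}^2=\sum_\alpha c_\alpha^2\,\alpha!\,b^{-|\alpha|}.$$
Each cosine has squared norm at most $e^{|\omega|^2/b}\le e^b$. Sampling $\lceil M/4\rceil$ terms independently therefore yields a sum of mass at most $1$ whose residual $h$ satisfies $\|h\|_{\mathcal H}^2\le4e^b/M$.

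Put $\tau=M^{-3/5}$ and $\chi(t)=e^{b(t-1)}$. While some $y\in B$ has $|h(y)|>\tau$, subtract $\operatorname{sign}(h(y))\,\tau\chi(y^\top x)$ from $h$. By the reproducing property, this lowers $\|h\|_{\mathcal H}^2$ by at least $2\tau^2e^{-b}-\tau^2e^{-b}$. The process stops after $J\le4e^{2b}/(M\tau^2)=4M^{3/10}$ steps.

Expand $\chi(t)=\sum_{m\ge0}\chi_m\cos(m\pi(t+1)/2)$ on $[-1,1]$. We have $|\chi_0|\le1$, and two integrations by parts give $|\chi_m|\le Cb/m^2$. Truncate every correction at $m\le\sqrt M$. The corrections then use at most $8M^{4/5}$ terms, and their mass is at most $CJ\tau(1+b)\le C$. The final error is at most
$$\tau+CJ\tau b/\sqrt M\le CM^{-3/5}\le C/(r^2\sqrt M).$$
For large $M_1$, the total number of terms is at most $3M/4$. ∎

*Proof of Theorem 4(a).* By (3), $\mathcal E\ge c/((1+r)^2\sqrt M)$. If $M<M_1$, then $\mathcal E\ge c$ and $s=0$ suffices.

Otherwise, split the measure at $|\omega|=c_1r$. Lemma 7 approximates the low part within $C\mathcal E$. The high part has mass at most
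$$\min\{1,R^2/(c_1r)^2\}\le m:=(2R/(c_1\rho))^2\le C,$$
and second moment at most $R^2\le m\rho^2$. It therefore lies in $m\mathcal K_d(\rho)$. Approximate it by Lemma 6 if $M\ge H$, and by zero otherwise. In both cases the error is at most $C\mathcal E$. ∎

## Appendix B Proof of Theorem 4(c)

We first choose the variances of the frequencies of the hard kernel.

**Lemma 8 (Variance profile).** *For every $\delta>0$ there is $L\ge7$, depending only on $\delta$, such that some $\tau_1,\dots,\tau_d\ge0$ satisfy $0<\sum_i\tau_i\le6L\rho$ and*
$$\mathbb E\big[\Phi e^{H\Phi/8}\big]\le\frac{\delta}{M(1+H)^6},\qquad\text{where }\Phi=\exp\Big(-\frac12\sum_i\tau_i^2z_i^2\Big),\ z\sim\gamma_d.$$

*Proof.* We use the Chernoff bound $\Pr(\chi_m^2\le am)\le(ea)^{m/2}$.

*Case $\rho\le d$.* Take
$$\tau_i=L\,\mathbf 1_{i\le\lceil\rho\rceil}+L\rho D^{-1/4}i^{-3/4}\,\mathbf 1_{i\le D}.$$
Then $\sum\tau_i\le6L\rho$ and $\mathbb E\Phi^2=\prod(1+2\tau_i^2)^{-1/2}\le L^{-\rho}$. Put $b=\frac D4\log\frac{L^2\rho^2}{6D}$. By (3), $b\ge D\eta/2\ge H/4$.

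For $y\in[1/D,1]$, let $m=\lceil Dy\rceil\le2Dy$. The $\tau_i$ are nonincreasing, and $m\tau_m^2\ge L^2\rho^2/(D\sqrt{2y})$. Hence
$$\Pr(\Phi\ge y)\le\Big(\frac{2e\log(1/y)}{m\tau_m^2}\Big)^{m/2}\le\Big(\frac{6D}{L^2\rho^2}\Big)^{m/2}\le e^{-2by}.$$
Integration gives $\mathbb Ee^{b\Phi}\le e^{b/D}+1\le\sqrt{L\rho}+1$. By Cauchy–Schwarz and (3),
$$M(1+H)^6\,\mathbb E[\Phi e^{H\Phi/8}]\le e^\rho(1+\rho^2)^6L^{-\rho/2}(1+\sqrt{L\rho})^{1/2}.$$
This tends to zero as $L\to\infty$, uniformly in $\rho\ge1$.

*Case $\rho>d$.* Put $\ell=\lambda/\sqrt d=\rho/(d+r)\ge1/2$ and $b=H/8$. Take $\tau_i=L\rho/d=L\ell M^{1/d}$. Then $\mathbb E\Phi\le(L\ell)^{-d}/M$, and
$$\mathbb E[\Phi e^{b\Phi}]\le e^d\,\mathbb E\Phi+e^b\Pr(\Phi>d/b).$$
The probability vanishes if $b\le d$. Otherwise it is at most
$$\Big(\frac{2e\log(b/d)}{d\tau_1^2}\Big)^{d/2}\le\frac{e^{b/2}}M\Big(\frac{\sqrt2}{L\lambda}\Big)^d.$$
Since $e^{3b/2}\le(5\lambda^2)^{d/4}$ and $\lambda\ge\ell$, we get $M\,\mathbb E[\Phi e^{b\Phi}]\le2(4/(L\sqrt\ell))^d$. Here $H=d\log(1+d\ell^2)$. The last bound times $(1+H)^6$ thus tends to zero as $L\to\infty$, uniformly in $d\ge1$ and $\ell\ge1/2$. ∎

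**Proposition 9 (Lower bound without a mass constraint).** *Let $\beta^2=\frac1{48}\min\{H,M^{1/3}\}$ and $p=2+\beta^2$. There are a finite cosine sum $f\in\mathcal K_d^+(\rho)$ and a positive measure $\nu_0$ on $B$, of mass at most $1$, such that*
$$\|f-g\|_{L_p(\nu_0)}\ge c\beta/\sqrt M\qquad\text{for all }g\in\mathcal F_M.$$

*Proof.* We use a small $\epsilon$, a large integer $\kappa$, and a small $\delta\le1/\kappa$, chosen in that order. All three are absolute. Until the last step, $c$ and $C$ do not depend on them. Put $K=\kappa M$, take the $\tau_i$ from Lemma 8, and write $S=\sum\tau_i$.

**Step 1: the random model.** Let $\gamma=N(0,\operatorname{diag}(\tau_i)/(16S))$. Its restriction $\tilde\gamma$ to $B/2$ has mass at least $3/4$, by Markov's inequality. Let $\nu=\tilde\gamma*\tilde\gamma$, and let $\nu_0$ be the restriction of $\gamma*\gamma$ to $B$. Then $\nu\le\nu_0$.

Norms $\|\cdot\|_q$ refer to $\nu_0$, and $\langle g,h\rangle=\int gh\,d\nu$. Let $T_h$ be the operator on $L_2(\tilde\gamma)$ with kernel $h(x-y)$. We write $\|\cdot\|_{S_q}$ for Schatten norms, so $\|T_h\|_{S_2}\le\|h\|_2\le\|h\|_p$.

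Draw $\omega_1,\dots,\omega_K$ independently from $N(0,16S\operatorname{diag}(\tau_i))$, and put $\varphi(x)=\mathbb E\cos\omega_1^\top x$. If $x\sim\gamma$, then $\varphi(\sqrt t\,x)$ has the law of $\Phi^t$. For $u=(v,v')\in\mathbb R^{2K}$, define
$$Z_u(x)=\frac1{\sqrt K}\sum_s\big(v_s\cos\omega_s^\top x+v'_s\sin\omega_s^\top x\big),\qquad Y_v=Z_{(v,0)},$$
$$\Psi_u=e^{-\beta^2/2}\sinh(\beta Z_u),\qquad\Theta_u=\Psi_u-\beta Z_u.$$
For $u\sim\gamma_{2K}$, the field $Z_u$ has variance $1$ and covariance $q(x-y)$, where $q(x)=K^{-1}\sum_s\cos\omega_s^\top x$.

Define the matrix $\Gamma$ by $\langle Z_u,Z_{\tilde u}\rangle=u^\top\Gamma\tilde u$. For $g\in L_2(\nu_0)$, define
$$W(g)_{st}=\iint g(x-y)\,e^{-\mathsf i\omega_s^\top x+\mathsf i\omega_t^\top y}\,\tilde\gamma(dx)\tilde\gamma(dy).$$
Let $w(g)\in\mathbb C^K$ be the diagonal of $W(g)$, and let $O(g)$ be its off-diagonal part. If $g\in\mathcal F_m$, both $T_g$ and $W(g)$ have rank at most $2m$.

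**Step 2: fixing the frequencies.** We claim that the $\omega_s$ can be fixed so that
$$\mathbb E_u\|T_{\Theta_u}\|_{S_4}^4\le\frac CK,\quad\operatorname{tr}\Gamma^2\le\frac CK,\quad\|O\|_{S_2}^2\le\frac{C\delta K^2}{M(1+H)^6},\quad\sum_s|\omega_s|^2\le CKS^2.\tag{4}$$
Here $O$ is a map from $L_2(\nu_0)$ to matrices with the Frobenius norm. By Markov's inequality, it suffices to prove each bound in expectation over $\omega$.

The last bound is immediate. For the second, $\operatorname{tr}\Gamma^2=\iint q(x-y)^2d\nu\,d\nu$ has mean at most $1/K+\mathbb E\Phi\le2/K$.

For the third, let $x,y\sim\gamma$ be independent. Then $m=(x+y)/2$ is independent of $\Delta=x-y$. Hence $W(g)_{st}=\int ga_{st}\,d\nu_0$, where
$$|a_{st}(\Delta)|=\big|\mathbb E_m\big[\mathbf 1_{m\pm\Delta/2\in B/2}\,e^{\mathsf i(\omega_t-\omega_s)^\top m}\big]\big|.$$
Let $m'$ be an independent copy of $m$, so that $m-m'\sim\gamma$. For $s\ne t$, we get $\mathbb E_\omega|a_{st}(\Delta)|^2\le\mathbb E\varphi(m-m')^2\le\mathbb E\Phi$. Now use $\|O\|_{S_2}^2=\sum_{s\ne t}\|a_{st}\|_2^2$ and Lemma 8.

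For the first bound, write
$$\|T_{\Theta_u}\|_{S_4}^4=\int\prod_{i=1}^4\Theta_u(\Delta_i)\,d\tilde\gamma^{\otimes4},\qquad(\Delta_i)=(x_1-y_1,\ x_2-y_1,\ x_2-y_2,\ x_1-y_2).$$
With $q_{ij}=q(\Delta_i-\Delta_j)$, we have
$$\mathbb E_u\prod_ie^{t_iZ_u(\Delta_i)-t_i^2/2}=\exp\Big(\sum_{i<j}t_it_jq_{ij}\Big).$$
To obtain $\mathbb E_u\prod_i\Theta_u(\Delta_i)$, keep the monomials of odd degree at least $3$ in every $t_i$, and set $t_i=\beta$. Each retained term has at least six factors $q_{ij}$. With $b=\beta^2$, it follows that
$$\Big|\mathbb E_u\prod_i\Theta_u(\Delta_i)\Big|\le\sum_{n\ge6}\frac{(b\sum_{i<j}|q_{ij}|)^n}{n!}\le C\sum_{i<j}b^6q_{ij}^6e^{6b|q_{ij}|}.$$
At a fixed point, Hoeffding's inequality gives $\Pr(|q-\varphi|>t)\le2e^{-Kt^2/2}$. Since $b\le\sqrt K$,
$$\mathbb E_\omega\big[q^6e^{6b|q|}\big]\le C(\varphi^6+K^{-3})e^{6b\varphi}\le C\big(K^{-3}+\varphi e^{6b\varphi}\big).$$
The last inequality uses $e^t\le1+te^t$.

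This bound is nonnegative, so we may replace $\tilde\gamma$ by $\gamma$. Each $\Delta_i-\Delta_j$ then has two or four times the covariance of $\gamma$. As $6b\le H/8$, Lemma 8 bounds the expectation by $C(b^6K^{-3}+\delta/M)$. This is at most $C/K$, because $b^6\le M^2$. Thus (4) holds.

**Step 3: a seminorm controlled by the error.** Let $p'=p/(p-1)$. Then
$$\mathbb E_u\|\Psi_u\|_{p'}^{p'}\le2e^{p'(p'-1)b/2}\le2e.$$
The measure $\nu$ is symmetric and has a nonnegative Fourier transform. Hence $\langle Y_v,Z_u\rangle=\langle Y_v,Y_v\rangle$, and this quantity has mean at least $\nu(B)/2\ge9/32$. Its variance is at most $2\operatorname{tr}\Gamma^2$.

For large $\kappa$, the Markov and Chebyshev inequalities give a compact set $\mathcal G$ with $\gamma_{2K}(\mathcal G)\ge1/2$ on which
$$\|\Psi_u\|_{p'}\le C,\qquad\|T_{\Theta_u}\|_{S_4}^4\le C/K,\qquad|u|\le C\sqrt K,\qquad|\Gamma u|\le C/\sqrt K,$$
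$$\|Y_v\|_2\le C,\qquad\sum_s|v_s||\omega_s|^2\le CKS^2,\qquad\langle Y_v,Z_u\rangle\ge1/8.$$
Define the seminorm $[h]=\sup_{u\in\mathcal G}|\langle h,Z_u\rangle|$. For $h\in\mathcal F_{3K}$ and $u\in\mathcal G$, Hölder's inequality for Schatten norms gives
$$|\langle h,\Theta_u\rangle|=|\operatorname{tr}T_h^*T_{\Theta_u}|\le(6K)^{1/4}\|T_h\|_{S_2}\|T_{\Theta_u}\|_{S_4}\le C\|h\|_p.$$
Also $|\langle h,\Psi_u\rangle|\le C\|h\|_p$. Since $\beta Z_u=\Psi_u-\Theta_u$,
$$[h]\le C\|h\|_p/\beta\qquad\text{for all }h\in\mathcal F_{3K}.\tag{5}$$

**Step 4: many separated kernels.** Let $\mathcal G_1$ be the projection of $\mathcal G$ onto the coordinate $v$. It has measure at least $1/2$. The seminorm $v\mapsto[Y_v]$ is $C/\sqrt K$-Lipschitz, and it lies between $1/8$ and $C$ on $\mathcal G_1$.

By isoperimetry, $\gamma_K\{[Y_v]\le1/16\}\le e^{-cK}$. By Anderson's inequality, the same bound holds for every translate of this set. A maximal $1/16$-separated set $V\subset\mathcal G_1$ therefore has $|V|\ge\frac12e^{cK}$.

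**Step 5: too few approximants.** Suppose that every $v\in V$ has some $g_v\in\mathcal F_{2M}$ with $\|Y_v-g_v\|_p\le\epsilon\beta$. For small $\epsilon$, (5) shows that the $g_v$ are $1/32$-separated in $[\cdot]$ and satisfy $[g_v]\le C$. Moreover, $\|g_v\|_2\le C\sqrt{1+H}$.

The set $\{O(g_v)\}$ has Gaussian width at most $C\sqrt{1+H}\,\|O\|_{S_2}$. By Sudakov's inequality and (4), it is covered by at most $\exp(C\delta\kappa^2M/\epsilon^2)$ balls of radius $\epsilon$. Choose $\delta$ so that this number is at most $e^M$.

Consider the $v$ belonging to one ball, and fix one of them, $v_0$. The matrix $W(g_v-g_{v_0})$ has rank at most $8M$, and it is within Frobenius distance $2\epsilon$ of its diagonal. By the Eckart–Young theorem, $w(g_v-g_{v_0})$ is within $2\epsilon$ of a vector $w_v$ with at most $8M$ nonzero entries.

The definition of $Z_u$ shows that $[g]=\mathcal N(w(g))$ for a real seminorm $\mathcal N$ on $\mathbb C^K$. Since $|u|\le C\sqrt K$ on $\mathcal G$, we have $\mathcal N\le C|\cdot|$. For small $\epsilon$, the vectors $w_v$ are thus $1/64$-separated and bounded by $C$ in $\mathcal N$.

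Each support of size $8M$ spans a space of real dimension $16M$. Comparing volumes, modulo the kernel of $\mathcal N$, shows that it contains at most $C^M$ of the $w_v$. Consequently,
$$\tfrac12e^{c\kappa M}\le|V|\le e^M\binom K{8M}C^M\le(C\kappa)^{8M}.$$
This is false for large $\kappa$.

**Step 6: the kernel.** Some $v\in\mathcal G_1$ therefore has $Y_v$ at $L_p$ distance at least $\epsilon\beta$ from $\mathcal F_{2M}$. Split $v$ into its positive and negative parts. One of $Y_{v^+},Y_{v^-}$ has distance at least $\epsilon\beta/2$ from $\mathcal F_M$. Its mass is at most $C\sqrt K$, and its second moment is at most $C\sqrt KS^2$. Dividing it by $CL^2\sqrt K$ gives $f$. ∎

*Proof of Theorem 4(c).* Take $\rho=R+r$ and $k=(R/\rho)^2f$. Then
$$\|k-s\|_\infty\ge c\,\frac{R^2}{\rho^2}\sqrt{\frac{\min\{H,M^{1/3}\}}M}\qquad\text{for all }s\in\mathcal F_M.\tag{6}$$
This suffices if $M\ge H^3$. If $r\ge R$, then (3) gives $H\le4\log^2M\le CM^{1/3}$, and (6) suffices again. ∎

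## Appendix C Proof of Theorem 4(b)

For small $M$, we average many copies of a small hard kernel, each in its own variables. For a signed measure $\Lambda$, write $\hat\Lambda(\xi)=\int e^{\mathsf i\xi^\top x}\Lambda(dx)$.

**Lemma 10 (One block).** *Let $h\ge n\ge1$ be integers, and let $\rho_0=C_0\sqrt n\,e^{h/n}$ with $C_0$ a large absolute constant. Let $X=B_n$. If $n=1$, we may instead take $X=[-1,1]\cap N^{-1}\mathbb Z$ for any integer $N\ge Ch\rho_0$.*

*There is a finite cosine sum $f_0\in\mathcal K_n^+(\rho_0)$ with the following property. For every integer $j\ge1$ and every set $\Xi$ of at most $h^3/j$ frequencies, some signed measure $\Lambda$ on $X$ satisfies*
$$|\Lambda|(X)\le1,\qquad\int f_0\,d\Lambda\ge\frac ch,\qquad\sup_{\mathbb R^n}|\hat\Lambda|\le\frac Ch,\qquad\sup_\Xi|\hat\Lambda|\le\frac C{jh}.$$

*Proof.* We apply Proposition 9 with $(d,M,\rho)=(n,2h^3,\rho_0)$. Since $(2h^3)^{1/n}\le6(h/n)^3$, (3) gives $r\le C\sqrt n(h/n)^4\le\rho_0$. Also $\lambda\ge e^{h/(2n)}$, so $H\ge h$. Hence $p\asymp\beta^2\asymp h$, and we obtain $f_0$ at $L_p$ distance at least $c/h$ from $\mathcal F_{2h^3}$.

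By sampling and Hoeffding's inequality, a cosine sum of mass at most $a$ is within $L_p$ distance $Ca\sqrt{p/h^3}\le Ca/h$ of $\mathcal F_{h^3}$. Fix a small absolute $a$. Given a set $\Xi'$ of at most $h^3$ frequencies, consider the convex set
$$\operatorname{span}\{\cos\xi^\top x,\ \sin\xi^\top x:\xi\in\Xi'\}+\bigcup_m\mathcal F_m(a).$$
Its uniform distance from $f_0$ is at least $c'/h$, for an absolute $c'>0$. The Hahn–Banach theorem gives a measure $\Lambda$ on $B_n$, of total variation $1$, with $\hat\Lambda=0$ on $\Xi'$ and
$$\int f_0\,d\Lambda\ge c'/h+a\sup|\hat\Lambda|.$$
Scale $\Lambda$ down until $\int f_0\,d\Lambda=c'/h$. Taking $\Xi'=\Xi$ proves the case $X=B_n$.

For the grid, round each point at random to one of its two neighbouring grid points, preserving its mean. Let $\Lambda'$ be the image of $\Lambda$. Since $f_0$ is $\rho_0$-Lipschitz, $\int f_0\,d\Lambda'\ge c'/h-\rho_0/N\ge c'/(2h)$.

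The piecewise linear interpolant of $e^{\mathsf i\xi x}$ is $e^{\mathsf i\xi x}$ times a function of period $1/N$. Expanding that function in a Fourier series gives
$$\hat\Lambda'(\xi)=\sum_{m\in\mathbb Z}\operatorname{sinc}^2\Big(\frac\xi{2N}+\pi m\Big)\hat\Lambda(\xi+2\pi Nm),\qquad\operatorname{sinc}t=\frac{\sin t}t.$$
The coefficients sum to $1$, and all but the $j$ largest sum to at most $C/j$. Let $\Xi'$ contain, for each $\xi\in\Xi$, the $j$ frequencies $\xi+2\pi Nm$ with the largest coefficients. Then $\Lambda'$ has the required properties. ∎

**Lemma 11 (Many blocks).** *In the setting of Lemma 10, define*
$$F=\frac1T\sum_{t=1}^Tf_0(x_t)\cos(\pi z_t)\qquad\text{on }\Omega=\big(X\times\{0,\pm1,\pm2\}\big)^T.$$
*If $A\ge1$ and $M\le cTh^3/A^2$, then $\sup_\Omega|F-g|\ge c/h$ for every $g\in\mathcal F_M(A)$.*

*Proof.* Let $(\xi_{it},\zeta_{it})_{t\le T}$ be the $i$-th frequency of $g$. Put
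$$m_{it}=\sin^2(\zeta_{it}/2),\qquad S_i=\sum_tm_{it},\qquad p_{it}=m_{it}e^{-S_i/4}.$$
Then $p_{it}\le1$ and $\sum_tp_{it}\le2$.

Let $j=\lceil C'A\rceil$, with $C'$ a large absolute constant. Mark the pair $(i,t)$ if $p_{it}\ge1/j$. There are at most $2jM\le Th^3/(2j)$ marks, so at least half of the blocks $t$ have at most $h^3/j$ marks. For each such block, take $\Lambda_t$ from Lemma 10, with $\Xi$ the set of its marked $\xi_{it}$. For the other blocks, put $\Lambda_t=0$.

Let $U$ give masses $(1,4,6,4,1)/16$ to $-2,\dots,2$, and put $U'(z)=(-1)^zU(z)$. With $m=\sin^2(\zeta/2)$, their transforms are $(1-m)^2$ and $m^2$. Choose probability measures $\bar\Lambda_t\ge|\Lambda_t|$ on $X$, and set
$$Q_t=\bar\Lambda_t\otimes U,\qquad P_t=Q_t+\tfrac12\Lambda_t\otimes U',\qquad\Sigma=\bigotimes_tP_t-\bigotimes_tQ_t.$$
Both $P_t$ and $Q_t$ are probability measures. Thus $|\Sigma|(\Omega)\le2$, and
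$$\int F\,d\Sigma=\frac1{2T}\sum_t\int f_0\,d\Lambda_t\ge\frac ch.$$

At $(\xi_{it},\zeta_{it})$, the transforms of $P_t$ and $Q_t$ have modulus at most $(1-m_{it})^2+m_{it}^2/2\le e^{-m_{it}/2}$. Telescoping the products bounds $|\hat\Sigma|$ at the $i$-th frequency by
$$\frac12\sum_t|\hat\Lambda_t(\xi_{it})|\,m_{it}^2\,e^{-(S_i-1)/2}\le\sum_t|\hat\Lambda_t(\xi_{it})|\,p_{it}^2\le\frac C{jh}.$$
In the last step, marked pairs have $|\hat\Lambda_t|\le C/(jh)$, while unmarked pairs have $|\hat\Lambda_t|\le C/h$ and $p_{it}<1/j$.

Hence $2\sup_\Omega|F-g|\ge c/h-CA/(jh)$, which proves the lemma for large $C'$. ∎

**Lemma 12 (Embedding the blocks).** *There is an absolute $c_2>0$ such that, for every integer $1\le h\le c_2H$, some $f\in\mathcal K_d^+(C\rho)$ has the following property. If $A\ge1$ and $M\le cHh^2/A^2$, then $\|f-s\|_\infty\ge c/h$ for all $s\in\mathcal F_M(A)$.*

*Proof.* We construct $T\ge cH/h$ and a linear map $\iota$ with $\iota(\Omega)\subset B_d$. We then define $f$ so that, on $\Omega$, $f\circ\iota$ differs from $F$ by at most half the lower bound of Lemma 11. This suffices, because $s\circ\iota$ has the same number of terms and the same mass as $s$. Let $C_2$ be a large absolute constant.

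*Case $\eta\le C_2h$.* Here each block receives its own coordinates. Take $n=\lceil h/\eta\rceil\le h$, $X=B_n$ and $T=\lfloor D/(n+1)\rfloor$. Since $n+1\le(1+2C_2)h/\eta$ and $H\le2D\eta$, we have $T\ge cH/h$ for small $c_2$.

Let $\iota$ divide $(x_t,z_t)_t$ by $\sqrt{5T}$ and pad it with zeros. Put $f(y)=F(\sqrt{5T}\,y)$, using the formula for $F$ and ignoring the unused coordinates. The product formula for cosines gives $f\in\mathcal K_d^+(\sqrt{5T}(\rho_0+\pi))$. Finally,
$$\sqrt{5T}(\rho_0+\pi)\le C\sqrt{Tn}\,e^{h/n}\le C\sqrt D\,e^\eta\le C\rho.$$

*Case $\eta>C_2h$.* Here several variables share a coordinate, at different scales. Take $n=1$, and take the grid $X$ with $N=2\lceil C_4e^{2h}\rceil$ for a large absolute $C_4$. Put
$$J=\lfloor\eta/(3\log N)\rfloor,\qquad T=\lfloor DJ/2\rfloor.$$
Since $\log N\le Ch$, a large $C_2$ ensures $J\ge2$ and $T\ge cD\eta/h\ge cH/h$.

Place the $2T$ scalars $x_t,z_t$ in an array $(y_{ij})$, with $1\le i\le D$ and $0\le j<J$, and set the unused entries to zero. Put $Y_i=\sum_jN^{-2j}y_{ij}$ and $\iota=Y/(4\sqrt D)\in B_d$. All entries lie in $[-2,2]\cap N^{-1}\mathbb Z$. Therefore $N^{2j}Y_i$ is within $4N^{-2}$ of $y_{ij}$ modulo $N$.

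Round the frequencies of $f_0$ towards zero to $(2\pi/N)\mathbb Z$. This changes $f_0$ by at most $2\pi/N$ on $[-1,1]$. Since $N$ is even, the resulting version $\tilde F$ of $F$ has period $N$ in every variable. Define
$$f\big(Y/(4\sqrt D)\big)=\tilde F\big((N^{2j}Y_i)_{ij}\big),\qquad Y\in\mathbb R^D.$$
Then $|f\circ\iota-F|\le C\rho_0/N$ on $\Omega$, which is small enough for large $C_4$. Moreover, $f\in\mathcal K_d^+(C\sqrt D\,N^{2J}\rho_0)$, and
$$\sqrt D\,N^{2J}\rho_0\le\sqrt D\,N^{3J}\le\sqrt D\,e^\eta=e\rho.\qquad∎$$

*Proof of Theorem 4(b).* By part (c), we may assume $r<R$, so that $\rho\le2R$. Put $h=\lceil C_3A\sqrt{M/H}\rceil$, with $C_3$ a large absolute constant.

If $h>c_2H$, then $H\le C$ or $H^3\le CA^2M$. In both cases $\min\{H,M^{1/3}\}\ge cH/A$, and (6) gives the claim.

If $h\le c_2H$, take $f$ from Lemma 12. For an absolute $c'\in(0,1]$, the kernel $k=c'f$ lies in $\mathcal K_d^+(R)$. For large $C_3$, the lemma applies with mass bound $A/c'$. Every $s\in\mathcal F_M(A)$ then satisfies
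$$\|k-s\|_\infty\ge\frac ch\ge\frac cA\min\Big\{1,\sqrt{H/M}\Big\}\ge\frac{c\,\mathcal E}A.\qquad∎$$
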